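\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setZ}{\mathcal{Z}}
\newcommand{\Or}{\mathcal{O}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Nominal stability of oracle-based economic predictive control:\\ a short proof without state reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the nominal stability theorem of Manzano, Mu\~noz de la Pe\~na and Limon for an economic predictive controller that measures nothing but the cost. The hypotheses are an exact cost predictor (the \emph{oracle}), strict dissipativity of the plant, and the usual terminal conditions. Two of these conditions are used in the original proof without being listed. We state both, and show that the theorem is false without the first, a lower bound on the terminal cost. The proof sums the dissipation inequality along trajectories of the plant. It needs no observability theorem, no reconstruction of the state, no rotated optimization problem and no Lyapunov function built on a window of past values. Consequently, once an exact oracle is given, smoothness, invertibility, the Morse property and the bound on the memory length can all be replaced by continuity of the model and the cost. Scalar examples mark the limits of the result.
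\end{abstract}

\end{frontmatter}

\section{Introduction}

Economic model predictive control (MPC) optimizes the operating cost of a plant directly. Since this cost need not be smallest at the best steady state, stability of the closed loop is usually deduced from strict dissipativity. For state feedback the method is well established~\cite{Diehl,Amrit,Angeli}: the cost is \emph{rotated} by means of the storage function, and the value of the rotated problem serves as a Lyapunov function. A survey can be found in~\cite{Survey}.

When only input-output data are available, the storage function depends on a state that the controller cannot see. In~\cite{Pan}, this is handled for passive linear systems by assuming observability and imposing a terminal equality constraint, and convergence of the output is proved. In~\cite{Bold}, exponential stability is obtained for nonlinear autoregressive models with exogenous inputs (NARX) and a positive definite input-output cost, by adding a weighted sum of past measurements to the value function.

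Manzano, Mu\~noz de la Pe\~na and Limon~\cite{Manzano} consider a nonlinear plant whose only output is the economic cost, forecast by a NARX model that they call an oracle. Their central conclusion, \cite[Theorem~4]{Manzano}, is that an economic MPC built on an exact oracle and suitable terminal ingredients is asymptotically stabilizing. Their argument first recovers the state from past data, through the generic observability theory of Levin and Narendra~\cite{Levin}. It then transports the storage function to the NARX model and introduces a rotated problem. Finally, it adds up $2n+1$ consecutive rotated values, where $n$ is the order of the plant, and bounds this sum by comparison functions. We know of no other proof of this theorem.

In this paper we show that all these constructions can be omitted. An exact oracle makes every predicted cost sequence the cost sequence of a real trajectory, and the dissipation inequality can be summed along that trajectory whether or not the data determine it. One elementary lemma of this kind identifies the optimal steady state and bounds the optimal value from below. Convergence and stability then follow from a single estimate, inequality~\eqref{eq:main} below. No external result beyond elementary analysis is used.

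The tools are classical. Summing a dissipation inequality goes back to Willems~\cite{Willems} and is the usual route to turnpike and attractivity results~\cite{Grune,Kellett}. The shifted input sequence is standard in MPC~\cite{Mayne}. The sum of value and storage that appears in our estimate is the Lyapunov function of~\cite{Diehl,Amrit,Angeli}, also used in~\cite{Pan}, and running the terminal law to determine its sign adapts the treatment of the terminal cost in~\cite{Amrit}. Our contribution is to arrange these tools so that the storage never has to be a function of the measured data.

Avoiding reconstruction also closes a gap, because the hypotheses of \cite[Theorem~4]{Manzano} do not imply that the state can be recovered (Section~\ref{sec:case}). As in that theorem, an exact oracle is assumed to be given. The existence statement \cite[Theorem~1]{Manzano} is false as printed (Remark~\ref{rem:exist}) and plays no role here. The results of~\cite{Manzano} on terminal equality constraints and on inexact oracles are not treated.

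Section~\ref{sec:problem} describes the plant and proves the basic lemma. Section~\ref{sec:oracle} introduces the oracle, Section~\ref{sec:mpc} proves the stability theorem, and Section~\ref{sec:case} tests its hypotheses on an example.

\subsection*{Notation}
We write $\I_a^b=\{a,\dots,b\}$, and $(v,w)$ for two stacked vectors. A $\mathcal K$-function is a strictly increasing map $\rho:\R_{\ge0}\to\R_{\ge0}$ with $\rho(0)=0$. Results and equations of~\cite{Manzano} are numbered as in the arXiv version.

\section{Problem formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k)),\qquad x(k)\in\R^n,\quad u(k)\in\setU,
\end{equation}
where $\setU\subset\R^m$ is compact. Any solution of~\eqref{eq:plant} is called a \emph{trajectory}, and its economic cost at time $k$ is $\ell(k)=\ell(x(k),u(k))$.

\begin{assumption}\label{as:cont}
The functions $f$ and $\ell$ are continuous.
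\end{assumption}

Let $(x_s,u_s)$ be an equilibrium of least cost, with $u_s\in\setU$. We choose the origin of the cost scale so that $\ell(x_s,u_s)=0$.

\begin{assumption}[Strict dissipativity]\label{as:diss}
There are a $\mathcal K$-function $\rho$ and a continuous function $\lambda:\R^n\to\R$, bounded below along each trajectory, such that for all $x\in\R^n$ and $u\in\setU$
\begin{equation}\label{eq:diss}
\sigma(x,u):=\rho(\|x-x_s\|)+\rho(\|u-u_s\|)\le \ell(x,u)+\lambda(x)-\lambda(f(x,u)).
\end{equation}
\end{assumption}

These hypotheses are implied by \cite[Assumptions~1 and~2]{Manzano}. Adding a constant, we take $\lambda(x_s)=0$. Along a trajectory, write $\sigma(k)=\sigma(x(k),u(k))$ and $S(T)=\sum_{k=0}^{T-1}\ell(k)$. Summing~\eqref{eq:diss} gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^{T-1}\sigma(k)\le S(T)+\lambda(x(0))-\lambda(x(T)).
\end{equation}

\begin{lemma}\label{lem:basic}
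If $S(T)$ is bounded above along a trajectory, then $(x(k),u(k),\ell(k))\to(x_s,u_s,0)$ and
\[
0\le\sum_{k=0}^\infty\sigma(k)\le\lambda(x(0))+\limsup_{T\to\infty}S(T).
\]
\end{lemma}
\begin{proof}
The right-hand side of~\eqref{eq:sum} is bounded above, so $\sigma(k)\to0$. Hence $(x(k),u(k))\to(x_s,u_s)$ and, by continuity, $\ell(k)\to0$ and $\lambda(x(k))\to0$. Now let $T\to\infty$ in~\eqref{eq:sum}.
\end{proof}

\section{The oracle}\label{sec:oracle}

Fix any memory lengths $n_a,n_b\ge1$. At time $k$ the controller knows only the regressor
\[
z(k)=\big(\ell(k-1),\dots,\ell(k-n_a),\,u(k-1),\dots,u(k-n_b)\big).
\]
A pair $(x,z)$ is \emph{consistent} if it equals $(x(0),z(0))$ for some trajectory started at time $-\max(n_a,n_b)$. Let $\setZ$ be the set of regressors that occur in consistent pairs. One regressor may be consistent with many states. The plant at rest gives the consistent pair $(x_s,z_s)$, where $z_s=(0,\dots,0,u_s,\dots,u_s)$. Under the hypothesis of Lemma~\ref{lem:basic} we also have $z(k)\to z_s$.

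An oracle is a real function $\Or(z,u)$ that forecasts the current cost. It defines the prediction model $z^+=F(z,u)$, where $F$ enters $\Or(z,u)$ and $u$ as the newest cost and input in the regressor and discards the oldest ones.

\begin{assumption}[Exact oracle]\label{as:exact}
$\Or(z,u)=\ell(x,u)$ for every consistent pair $(x,z)$ and every $u\in\setU$.
\end{assumption}

This is \cite[Assumption~5]{Manzano} as it is used there, that is, for predicted as well as applied inputs; see \cite[eq.~(14)]{Manzano}. If $(x,z)$ is consistent, then so is $(f(x,u),F(z,u))$. By induction, \emph{the plant and the prediction model, started from a consistent pair and given the same inputs, produce the same costs and regressors}. This is the only link between them that we need.

\begin{remark}[Existence of the oracle]\label{rem:exist}
According to \cite[Theorem~1]{Manzano}, if $f$ is smooth and invertible in $x$, if $\ell$ is smooth, Morse in $x$ and has compact image, and if $n_a,n_b\ge2n$, then there is an oracle that is exact for most input sequences, and one that is arbitrarily accurate for all of them. Take $f(x,u)=x/2+u$, $\ell(x,u)=\cos x$ and $\setU=[-1,1]$. For any inputs, run the plant backwards from $x(k)=0$ and from $x(k)=\pi$. At time $k-j$ the two states differ by $2^j\pi$, so the regressors $z(k)$ coincide, while the costs at time $k$ are $1$ and $-1$. Thus, for every input sequence, every oracle has an error of at least $1$ on some trajectory. The underlying observability result concerns almost all systems, a restriction that the appendix of~\cite{Manzano} mentions but the theorem omits.
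\end{remark}

\section{Oracle-based economic predictive control}\label{sec:mpc}

The controller finds its target from the oracle alone, by solving \cite[problem~(11)]{Manzano}:
\begin{equation}\label{eq:target}
\min_{c\in\R,\;v\in\setU}\ c\qquad\text{s.t.}\quad c=\Or(z,v),\quad z=(c,\dots,c,v,\dots,v)\in\setZ.
\end{equation}
The oracle is arbitrary outside $\setZ$. The restriction $z\in\setZ$ is tacit in~\cite{Manzano}, where a plant state is assigned to the minimizer.

\begin{lemma}\label{lem:target}
Under Assumptions~\ref{as:cont}--\ref{as:exact}, the unique solution of~\eqref{eq:target} is $(c,v)=(0,u_s)$, with regressor $z_s$.
\end{lemma}
\begin{proof}
The plant at rest shows that $(0,u_s)$ is feasible. Let $(c,v)$ be feasible with $c\le0$. Start the plant at a state consistent with the corresponding $z$ and hold the input at $v$. Since $F(z,v)=z$, every cost equals $c$, so $S(T)\le0$. Lemma~\ref{lem:basic} gives $c=0$ and $v=u_s$.
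\end{proof}

\subsection{The controller and its stability}

Fix horizons $1\le N_c\le N_p$, a terminal cost $V_f$, a terminal set $\setZ_f$ and a terminal law $\kappa_f$. The problem $P(z)$, which is \cite[problem~(15)]{Manzano}, reads
\begin{align*}
V(z)=\min_{\hat u}\quad&\sum_{j=0}^{N_p-1}\Or(\hat z(j),\hat u(j))+V_f(\hat z(N_p))\\
\text{s.t.}\quad&\hat z(0)=z,\qquad \hat z(N_p)\in\setZ_f,\\
&\hat z(j+1)=F(\hat z(j),\hat u(j)),\quad \hat u(j)\in\setU,\qquad j\in\I_0^{N_p-1},\\
&\hat u(j)=\kappa_f(\hat z(j)),\qquad j\in\I_{N_c}^{N_p-1}.
\end{align*}
We call $z\in\setZ$ \emph{feasible} if $P(z)$ is feasible, and regard $V$ as a function on these regressors. At time $k$ the controller applies the first input of a minimizer of $P(z(k))$. As in~\cite{Manzano}, this definition presupposes that the minimum is attained. Uniqueness is not required.

The terminal ingredients satisfy \cite[Assumption~6]{Manzano}:

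\begin{assumption}\label{as:term}
The function $V_f$ is continuous at $z_s$. For each $z\in\setZ_f$ we have $\kappa_f(z)\in\setU$, $F(z,\kappa_f(z))\in\setZ_f$ and
\begin{equation}\label{eq:term}
\Or(z,\kappa_f(z))+V_f\big(F(z,\kappa_f(z))\big)\le V_f(z).
\end{equation}
\end{assumption}

Adding a constant, we take $V_f(z_s)=0$. The proof in~\cite{Manzano} relies on two further conditions, as Remark~\ref{rem:tacit} explains, and we make them explicit.

\begin{assumption}\label{as:tacit}
\textup{(a)} $V_f$ is bounded below along each solution of $z^+=F(z,\kappa_f(z))$ that starts in $\setZ_f\cap\setZ$.
\textup{(b)} Either $\setZ_f$ contains a neighbourhood of $z_s$ in $\setZ$, or $V$ is defined and continuous at $z_s$.
\end{assumption}

Both hold if $\setZ_f$ is a compact neighbourhood of $z_s$ on which $V_f$ is continuous. In particular, they hold for the ellipsoid and the quadratic cost proposed in~\cite{Manzano}.

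The state of the controlled system is the pair $(x,z)$, formed by the state of the plant and the memory of the controller. We can now prove \cite[Theorem~4]{Manzano}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cont}--\ref{as:tacit} hold. Then the equilibrium selected by~\eqref{eq:target} is asymptotically stable for the controlled system. More precisely, for consistent initial pairs $(x(0),z(0))$ with $z(0)$ feasible:
\begin{enumerate}
\item[\textup{(i)}] $z(k)$ is feasible and $u(k)\in\setU$ for all $k\ge0$;
\item[\textup{(ii)}] $(x(k),u(k),z(k))\to(x_s,u_s,z_s)$, and
\begin{equation}\label{eq:main}
\sum_{k=0}^{\infty}\sigma(k)\le\lambda(x(0))+V(z(0));
\end{equation}
\item[\textup{(iii)}] for each $\epsilon>0$ there is $\delta>0$ such that, if $(x(0),z(0))$ is within $\delta$ of $(x_s,z_s)$, then $(x(k),z(k))$ is within $\epsilon$ of $(x_s,z_s)$ for all $k\ge0$.
\end{enumerate}
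\end{theorem}

\begin{proof}
By Lemma~\ref{lem:target}, it suffices to prove (i)--(iii).

(i) Take a minimizer of $P(z(k))$, delete its first input and append $\kappa_f(\hat z(N_p))$. By exactness and Assumption~\ref{as:term}, the result is feasible for $P(z(k+1))$ and costs at most $V(z(k))-\ell(k)$. This proves (i) and shows that, in closed loop,
\begin{equation}\label{eq:shift}
S(T)\le V(z(0))-V(z(T)).
\end{equation}

(ii) We claim that
\begin{equation}\label{eq:lower}
\lambda(x)+V(z)\ge0\quad\text{whenever $(x,z)$ is consistent and $z$ is feasible.}
\end{equation}
Start an auxiliary trajectory at $(x,z)$, apply a whole minimizer of $P(z)$, and then apply $\kappa_f$ forever. Denote its regressors by $z'(T)$ and its accumulated costs by $S'(T)$. Exactness and~\eqref{eq:term} give
\[
S'(T)\le V(z)-V_f(z'(T)),\qquad T\ge N_p.
\]
This is bounded above by Assumption~\ref{as:tacit}(a), so Lemma~\ref{lem:basic} applies. Thus $z'(T)\to z_s$, $V_f(z'(T))\to0$ and $\limsup S'(T)\le V(z)$. The inequality of the lemma now gives~\eqref{eq:lower}.

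Return to the closed loop. By~\eqref{eq:shift} and~\eqref{eq:lower},
\begin{equation}\label{eq:budget}
S(T)\le V(z(0))+\lambda(x(T)).
\end{equation}
Inserting this in~\eqref{eq:sum} cancels $\lambda(x(T))$ and yields~\eqref{eq:main}. Hence $\sigma(k)\to0$, so $(x(k),u(k))\to(x_s,u_s)$ and $z(k)\to z_s$.

(iii) From any $z\in\setZ_f\cap\setZ$ the terminal law generates a feasible input sequence, so $V(z)\le V_f(z)$ by~\eqref{eq:term}. It follows that
\begin{equation}\label{eq:upper}
\limsup_{i\to\infty}V(z_i)\le0\quad\text{for all feasible }z_i\to z_s.
\end{equation}
This is immediate in the first case of Assumption~\ref{as:tacit}(b). In the second case, the points $z'(T)$ above tend to $z_s$ within $\setZ_f$, so $V(z_s)\le0$, and~\eqref{eq:upper} follows from continuity.

Let $\eta>0$. By~\eqref{eq:upper} and continuity of $\lambda$, the right-hand side of~\eqref{eq:main} is less than $\rho(\eta)$ when $(x(0),z(0))$ is close enough to $(x_s,z_s)$. Then $\|x(k)-x_s\|<\eta$ and $\|u(k)-u_s\|<\eta$ for all $k\ge0$. Each entry of $z(k)$ is an entry of $z(0)$, an input $u(j)$ or a cost $\ell(x(j),u(j))$ with $j\ge0$. Since $\ell$ is continuous and $\eta$ is arbitrary, (iii) follows.
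\end{proof}

\begin{remark}[Comparison of hypotheses]\label{rem:tacit}
Assumption~\ref{as:tacit} asks no more than the original proof uses. The first inequality of \cite[eq.~(19)]{Manzano} discards the rotated terminal cost $V_f(z)+\lambda(x)$ as nonnegative on $\setZ_f$. This nonnegativity implies (a). Indeed, by~\eqref{eq:diss} and~\eqref{eq:term}, the rotated terminal cost drops by at least $\sigma(k)$ at each step of the terminal law, so $\sigma(k)\to0$ and $V_f(z(k))\to0$. Section~\ref{sec:case} shows that (a) cannot be omitted.

Likewise, the Lyapunov function of~\cite{Manzano} is bounded above only on $\setZ_f$, which is treated as a neighbourhood of $z_s$. This is the first case of (b). The second case is the continuity requirement of \cite[Assumption~3]{Manzano}, read for $P(z)$. Without (b), our proof still gives (i) and (ii), and it gives (iii) for $z(0)\in\setZ_f$.
\end{remark}

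\begin{remark}[Performance and uniformity]
Since $\ell(k)\to0$, the average closed-loop cost is that of the best equilibrium. Moreover, convergence is uniform over initial pairs with $\lambda(x(0))+V(z(0))\le B$. By~\eqref{eq:main}, at most $B/\eta$ instants have $\sigma(k)\ge\eta$. Hence one of the first $\lfloor B/\eta\rfloor+1$ blocks of $\max(n_a,n_b)+1$ consecutive instants contains no such instant. For small $\eta$, the pair $(x,z)$ is within $\delta$ of $(x_s,z_s)$ at the end of that block, and (iii) applies from then on.
\end{remark}

\subsection{Stability measured by the regressor alone}

The original proof measures distances in $z$ only. It does so using a continuous reconstruction $x=G_x(z)$ with $G_x(z_s)=x_s$. Whenever such a map exists, $z$ is close to $z_s$ exactly when $(x,z)$ is close to $(x_s,z_s)$, so Theorem~\ref{thm:main} already contains that formulation.

The following complement shows that reconstruction is not needed for it either. It is enough that the oracle be continuous and the initial state range over a compact set, as in the appendix of~\cite{Manzano}.

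\begin{corollary}\label{cor:z}
Let Assumptions~\ref{as:cont}--\ref{as:tacit} hold, let $\Or$ be continuous and let $\setX\subset\R^n$ be compact. For each $\epsilon>0$ there is $\delta'>0$ such that every closed-loop trajectory as in Theorem~\ref{thm:main} with $x(0)\in\setX$ and $\|z(0)-z_s\|<\delta'$ satisfies $\|z(k)-z_s\|\le\epsilon$ for all $k\ge0$.
\end{corollary}
\begin{proof}
Otherwise there are closed-loop trajectories, indexed by $i$, with $x_i(0)\in\setX$ and $z_i(0)\to z_s$, each violating the conclusion. Pass to a diagonal subsequence along which $x_i(0)$ and every $u_i(k)$ converge. By continuity, all the other signals then converge at each fixed time. Denote the limits by bars.

By~\eqref{eq:main} and~\eqref{eq:upper}, $\sum_k\bar\sigma(k)\le\lambda(\bar x(0))$, so $\bar x(k)\to x_s$. By~\eqref{eq:budget} and~\eqref{eq:upper}, $\bar S(T)\le\lambda(\bar x(T))\to0$. The limits $\bar z$ and $\bar\ell$ obey the prediction model with input $\bar u$ and $\bar z(0)=z_s$. By exactness, the plant started at $(x_s,z_s)$ with input $\bar u$ produces these same regressors and costs. Lemma~\ref{lem:basic} gives $\sum_k\sigma(k)=0$ for that trajectory, so it stays at rest and $\bar z(k)=z_s$ for all $k$.

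Take $\delta$ from Theorem~\ref{thm:main}(iii) and fix $T$ with $\|\bar x(T)-x_s\|<\delta$. For large $i$ we have $\|z_i(k)-z_s\|\le\epsilon$ for $k\le T$ by convergence, and for $k\ge T$ by (iii) applied from time $T$. This is a contradiction.
\end{proof}

\section{Case study}\label{sec:case}

One scalar plant shows that Theorem~\ref{thm:main} reaches cases in which no reconstruction exists. It also shows that neither the restriction on $x(0)$ in Corollary~\ref{cor:z} nor Assumption~\ref{as:tacit}(a) can be dropped.

\subsection{The plant and its oracle}

Let $\setU=[-1,1]$ and
\[
f(x,u)=x/2,\qquad \ell(x,u)=u^2-g(x),\qquad g(x)=\frac{x^2}{1+x^4}.
\]
The model is smooth and invertible. The cost is smooth with image $[-1/2,1]$, and its critical points in $x$, namely $0$ and $\pm1$, are nondegenerate. The best equilibrium is $(0,0)$. Since $g(x)\le x^2$, inequality~\eqref{eq:diss} holds with $\lambda(x)=4x^2$ and $\rho(r)=r^2$.

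Take $n_a=n_b=2$. For $z=(\ell_1,\ell_2,u_1,u_2)$ put $a=|u_1^2-\ell_1|$, $b=|u_2^2-\ell_2|$ and
\[
\Or(z,u)=u^2-H(z),\qquad
H(z)=\begin{cases}4ab/\max\{17b-4a,\,b\},&b>0,\\ 4a,&b=0.\end{cases}
\]
The function $H$ is continuous, because $0\le H\le4a$ everywhere and $H=4a$ when $4b\le a$. For a consistent pair, $a=g(2x)$ and $b=g(4x)$. If $x\ne0$, then $1/g(x)=x^2+x^{-2}$ gives $a\le4b$ and $1/g(x)=17/(4a)-1/b$, so $H(z)=g(x)$. If $x=0$, both sides vanish. The oracle is therefore exact.

Choose $N_c=N_p=1$, $\kappa_f=0$, $V_f=0$ and $\setZ_f=\{z:|u_1|,|u_2|\le1/2\}$. Assumptions~\ref{as:term} and~\ref{as:tacit} hold, since $H\ge0$. Whenever $P(z)$ is feasible its unique minimizer is $u=0$, and its value is continuous. The same is true of the state-feedback problem with zero terminal cost and terminal set $\R$. Thus all of \cite[Assumptions~1--6]{Manzano} hold as well.

\subsection{Failure of reconstruction}

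The states $x$ and $-x$ produce the same costs under every input sequence. The map $G_x$ of the original proof therefore does not exist, whereas Theorem~\ref{thm:main} applies.

Next, start from $x(0)=2^K$ with zero past inputs. Then $z(0)\to z_s$ as $K\to\infty$, but $\ell(K)=-1/2$. Stability in the regressor alone thus fails if the initial state is unrestricted.

\subsection{A terminal cost that is unbounded below}

Let $(v_k)_{k\ge-2}$ be a strictly decreasing sequence in $(1/2,1]$. Add to $\setZ_f$ the points
\[
\zeta_k=(v_{k-1}^2,\,v_{k-2}^2,\,v_{k-1},\,v_{k-2}),\qquad k\ge0,
\]
which are consistent with $x=0$, and set $\kappa_f(\zeta_k)=v_k$ and $V_f(\zeta_k)=-k$. Then $F(\zeta_k,v_k)=\zeta_{k+1}$, and~\eqref{eq:term} holds at $\zeta_k$ because $v_k^2\le1$. The problem $P(z)$ is unchanged if $|u_1|\le1/2$, and has at most one feasible input otherwise. Hence \cite[Assumptions~1--6]{Manzano} and Assumption~\ref{as:tacit}(b) remain valid.

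However, the only feasible input at $\zeta_k$ is $v_k$. Starting from $\zeta_0$, the controller applies $u(k)=v_k>1/2$ forever, and the closed loop does not approach the optimal equilibrium.

\section{Conclusion}

With an exact oracle, a strictly dissipative plant and the terminal conditions stated above, asymptotic stability of oracle-based economic MPC follows from the dissipation inequality summed along two trajectories: an optimal plan continued by the terminal law, and the closed loop itself. Observability may help to construct an oracle, but it is not needed to prove that an exact one yields a stabilizing controller.

\begin{thebibliography}{12}

\bibitem{Diehl} M. Diehl, R. Amrit, J.B. Rawlings, A Lyapunov function for economic optimizing model predictive control, IEEE Trans. Automat. Control 56 (2011) 703--707.

\bibitem{Amrit} R. Amrit, J.B. Rawlings, D. Angeli, Economic optimization using model predictive control with a terminal cost, Annual Reviews in Control 35 (2011) 178--186.

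\bibitem{Angeli} D. Angeli, R. Amrit, J.B. Rawlings, On average performance and stability of economic model predictive control, IEEE Trans. Automat. Control 57 (2012) 1615--1626.

\bibitem{Survey} T. Faulwasser, L. Gr\"une, M.A. M\"uller, Economic nonlinear model predictive control, Foundations and Trends in Systems and Control 5 (2018) 1--98.

\bibitem{Pan} G. Pan, O. Molodchyk, M. Itani, T. Faulwasser, Towards passivity-informed data-driven predictive control, arXiv:2611.12531 (2026).

\bibitem{Bold} L. Bold, I. Schimperna, K. Worthmann, J. K\"ohler, Exponential stability of data-driven nonlinear MPC based on input/output models, arXiv:2603.16808 (2026).

\bibitem{Manzano} J.M. Manzano, D. Mu\~noz de la Pe\~na, D. Limon, Oracle-based economic predictive control, arXiv:2104.09490 (2021).

\bibitem{Levin} A.U. Levin, K.S. Narendra, Identification of nonlinear dynamical systems using neural networks, in: Neural Systems for Control, Academic Press, 1997.

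\bibitem{Willems} J.C. Willems, Dissipative dynamical systems part I: General theory, Arch. Rational Mech. Anal. 45 (1972) 321--351.

\bibitem{Grune} L. Gr\"une, Dissipativity and optimal control, arXiv:2101.12606 (2021).

\bibitem{Kellett} T. Faulwasser, C.M. Kellett, On continuous-time infinite horizon optimal control -- dissipativity, stability and transversality, arXiv:2001.09601 (2020).

\bibitem{Mayne} D.Q. Mayne, J.B. Rawlings, C.V. Rao, P.O.M. Scokaert, Constrained model predictive control: Stability and optimality, Automatica 36 (2000) 789--814.

\end{thebibliography}

\end{document}
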